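\documentclass[9pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}

\begin{document}
\title{Delay Limits of Multicast and Coded Caching\\ with Poisson Requests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server holds $M$ large files of equal size and serves $L$ users with caches over an error-free broadcast link. The users issue Poisson requests with a common rate and a common, arbitrary popularity profile. Queuing delays in this system have been analyzed for particular schemes. We study the smallest mean delay of any stationary scheme.

We give an explicit formula for the achievable triples of cache size, link rate and mean delay, valid at every request rate. For static linear placement with arbitrary delivery, it is tight up to a universal constant factor in each of the three quantities. For nonlinear or time-varying caches the factor is $O(\log L)$. It is constant for all schemes when the mean number of pending requests per user is at least the cache size, and an uncoded scheme is then order-optimal. As the request rate grows we also obtain the leading constant. If no single uncached file dominates, then storing the most popular files and broadcasting the rest by the square-root rule is asymptotically optimal among all codes and all cache replacement policies.
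\end{abstract}

\section{Introduction}
A broadcast link can serve several users with one transmission in two ways. Requests for the same file can be merged, and requests for different files can be coded together using the contents of the caches. Both gains grow with the number of waiting requests, so both are paid for in delay. This paper is about how much delay is unavoidable.

The two mechanisms have mostly been studied separately. In broadcast scheduling, files are sent uncoded, and the basic result is the square-root rule of Ammar and Wong \cite{AW}. Scheduling is combined with user caches in \cite{ST}. In coded caching \cite{MN}, the usual objective is the length of the transmission that serves one batch of simultaneous requests. Nonuniform popularity is treated in \cite{NM,ZLW,HKD}, with constant-factor characterizations in \cite{ZLW,HKD}. Several requests per user are allowed in \cite{JTLC,WLG}. Schemes for asynchronous requests are given in \cite{NMdelay,JHBZ,GR}. Among these, \cite{GR} optimizes over clique-cover deliveries for a given placement and given deadlines.

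Queuing models for coded caching were proposed by Rezaei and Khalaj \cite{RK}. Panju, Raghu, Sharma and Ramachandran \cite{PRSR} added the merging of requests, proved stationarity for several schemes and approximated their mean delays. In their simulations coded schemes win at low request rates and uncoded multicasting wins at high rates. These comparisons leave open what the best possible delay is, and whether a better code would avoid the reversal. To our knowledge, no matching lower bound on the mean delay was known for coded schemes in this model.

We address both questions for identical users, equal file sizes and an error-free link. We prove the following.
\begin{enumerate}
\item An explicit function $\Psi$ describes the achievable triples $(C,R,D)$ of cache size, link rate and mean delay, for every popularity profile and request rate (Proposition \ref{p:ach} and Theorem \ref{t:main}). For static linear placement and arbitrary delivery, the description is tight up to a universal factor applied to all of $C$, $R$ and $D$. For unrestricted caches the factor is $O(\log L)$. For Zipf profiles with exponent other than $2$, it depends only on the exponent.
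\item Let $\lambda$ be the request rate of a user. If $\lambda D\ge C$, every scheme is matched by an uncoded one within a constant factor in $C$, $R$ and $D$ (Corollary \ref{c:cross}). The criterion does not involve the popularity profile or the number of users.
\item As $\lambda\to\infty$, the mean delay of any scheme is at least $(\sum_{i>C}\sqrt{p_i})^2/(2R)-o(1)$, where $p_1\ge p_2\ge\cdots$ are the popularities and $C$ is an integer. An uncoded scheme attains this asymptotically when no single term of the sum dominates (Theorem \ref{t:sqrt}). Thus the square-root bound survives coding and adaptive caching.
\end{enumerate}

We use several known ideas. Grouping files by popularity is from \cite{NM}. Removing one group at a time from a normalized entropy is the method of \cite{PET,JML}. It was applied to caching in \cite{HKD}, and a related argument for periodic broadcast is in \cite{ES}. The use of subspace intersections as common information is from \cite{HRSV}. The new steps are an integration over window lengths, which gives the exact constant for mean delay, and the argument of Section \ref{s:lin}, which adds up the bandwidths of groups served on different time scales.

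Section \ref{s:model} gives the model and Section \ref{s:ach} the scheme. Sections \ref{s:low} and \ref{s:lin} prove the lower bounds. Section \ref{s:comp} compares coded and uncoded operation, and Section \ref{s:end} concludes.

\section{System Model}\label{s:model}
The files $W_1,\dots,W_M$ are independent uniform strings of $F$ bits. All sizes and entropies are measured in files. Each of the $L$ users requests file $i$ according to an independent Poisson process of rate $\lambda p_i$, where $p_1\ge\dots\ge p_M>0$ and $\sum_ip_i=1$. The total request rate is $\Lambda=L\lambda$.

The link carries one bit every $1/(RF)$ seconds, and $X(a,b]$ denotes the bits sent during $(a,b]$. The cache $Z_j(t)$ of user $j$ at time $t$ holds at most $CF$ bits. Let $\omega$ denote the requests together with any randomization used by the scheme. It is independent of the files. Given $\omega$, the caches and the transmitted bits are arbitrary functions of the files. The functions used up to time $t$ are chosen independently of later requests, and the users know which functions are used. There are two rules.
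\begin{enumerate}
\item[(R1)] For $t<t'$, the cache $Z_j(t')$ is determined by $Z_j(t)$ and $X(t,t']$.
\item[(R2)] The \emph{delay} of a request by user $j$ for file $i$ at time $t$ is the least $\delta\ge0$ such that $W_i$ is a function of $Z_j(t)$ and $X(t,t+\delta]$.
\end{enumerate}
So the delay includes the transmission time. A waiting user may use everything that it overhears, but anything kept for future requests counts as cache.

We consider schemes that are jointly stationary with the requests. Periodic schedules are given a uniform phase. If $d_i$ is the mean delay of a request for file $i$, the \emph{mean delay} is $\sum_ip_id_i$. The triple $(C,R,D)$ is \emph{achievable} if schemes with mean delay at most $D$ exist for arbitrarily large $F$. The infimum of such $D$ is $D^*$.

A placement is \emph{static and linear} if each $Z_j$ is a linear function of the bits of the files, constant in time and chosen independently of the requests. The delivery may still be nonlinear. This covers every static uncoded placement, including those of PCS-M, MPCS-M and UPO-M in \cite{PRSR}. The LRU schemes of \cite{PRSR} belong to the general model once the transmission being received is counted as part of the cache.

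Entropies $H$ and mutual informations $I$ are computed with $\omega$ and all auxiliary random choices fixed, and are then averaged over them. In particular, $H(X(0,T])\le RT$.

\section{Performance Analysis: A Mixed Multicast Queue}\label{s:ach}
Class $\ell$ consists of the files with $2^{-\ell-1}<p_i\le2^{-\ell}$. Empty classes are ignored. Let class $\ell$ have $N_\ell$ files of total probability $P_\ell$, and put $\bar p_\ell=P_\ell/N_\ell$. Within the class, $\bar p_\ell/2\le p_i\le2\bar p_\ell$.

For $C,R,D>0$, define the following functions of $(N,P)$:
\begin{align*}
f_1&=\frac NC, & f_2&=\sqrt{\frac{NP}{RD}}, & f_3&=\sqrt{\frac{\lambda NP}{CR}},\\
f_4&=\Big(\frac{NP}{CRD}\Big)^{1/3}, & f_5&=\frac{\Lambda P}{R}, & f_6&=\frac{P}{RD}.
\end{align*}
Put
\begin{gather}
\psi=\min\{f_1,\ f_2,\ \max(f_3,f_4),\ f_5+f_6\},\label{e:psi}\\
\Psi(C,R,D)=\sum_\ell\psi(N_\ell,P_\ell).\notag
\end{gather}
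The four entries in \eqref{e:psi} are the costs of storing a class, multicasting it cyclically, serving it by coded caching, and serving it from a FIFO queue.

\begin{prop}\label{p:ach}
If $\Psi(C,R,D)<1/2$, then $(C,R,D)$ is achievable with a static uncoded placement.
\end{prop}
\begin{proof}
We divide the link into subchannels by interleaving bits. The rounding errors vanish as $F\to\infty$ and are absorbed by the strict inequality. Each class is served according to the first entry that attains the minimum in \eqref{e:psi}.

\emph{Storage ($\psi=f_1$).} Every user stores the class. This takes memory $\psi C$.

\emph{Cyclic multicast ($\psi=f_2$).} The class is repeated on a subchannel of rate $\psi R$. A request is complete within one cycle, so the class contributes at most $PN/(\psi R)=\psi D$ to the mean delay.

\emph{Coded multicast ($\psi=\max(f_3,f_4)$).} For $t\in\{0,\dots,L\}$, the uncoded placement of \cite{MN} uses memory $tN/L$ and serves one arbitrary request per user with a transmission of size $(L-t)/(t+1)$. Take $s=N/(C\psi)\ge1$ and $t=\lfloor L/s\rfloor$. The memory is at most $\psi C$, and the transmission has size at most $s$.

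Use a subchannel of rate $2\psi R$, divided into frames of length $\tau=s/(2\psi R)$. As in \cite{RK,PRSR}, each frame serves the oldest waiting request of every user for this class. The queue of one user is a slotted M/D/1 queue with load $\rho=\lambda P\tau=f_3^2/(2\psi^2)\le1/2$. Its mean delay is $\tau+\tau/(2(1-\rho))\le2\tau$ \cite[Sec.~3.5]{BG}. The contribution to the mean delay is at most $2P\tau=Df_4^3/\psi^2\le\psi D$.

\emph{FIFO ($\psi=f_5+f_6$).} All such classes, of total probability $P$, share one M/D/1 queue. Its service rate is $2(\Lambda+1/D)P$, which is $2R$ times the sum of their $\psi$. The mean delay of an M/D/1 queue is at most the inverse of its spare rate, hence at most $D/(2P)$. The contribution is at most $D/2$.

In total the memory is at most $\Psi C$, the rate at most $2\Psi R$, and the mean delay at most $(\Psi+1/2)D$.
\end{proof}

Our main result is the converse.

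\begin{theorem}\label{t:main}
Let $(C,R,D)$ be achievable, with $C,R,D>0$.
\begin{enumerate}
\item[(a)] If it is achievable with static linear placement, then $\Psi\le4\cdot10^5$.
\item[(b)] If $\lambda D\ge C$, then $\Psi\le119$.
\item[(c)] If $p_i\propto i^{-\alpha}$ with $\alpha\ge0$ and $\alpha\ne2$, then $\Psi$ is bounded by a constant that depends only on $\alpha$.
\item[(d)] In all cases, $\Psi\le640\log_2(2L)$.
\end{enumerate}
\end{theorem}

For $\gamma\ge1$, inspection of $f_1,\dots,f_6$ gives
\begin{equation}\label{e:scale}
\Psi(\gamma C,\gamma R,\gamma D)\le\Psi(C,R,D)/\gamma .
\end{equation}
Hence, whenever Theorem \ref{t:main} gives $\Psi\le K$, the scheme above achieves $(3KC,3KR,3KD)$. We have not tried to optimize the constants. The proof of the theorem is completed in Section \ref{s:fin}.

\section{Lower Bounds: Arbitrary Schemes}\label{s:low}
\subsection{Accounting for Memory and Bandwidth}
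Let $J_1,J_2,\dots$ be an exchangeable sequence of users, independent of $\omega$, and write $Z^s=(Z_{J_1}(0),\dots,Z_{J_s}(0))$. For a list of disjoint sets of files, $V_\ell$ denotes the contents of the $\ell$th set and $V_{<\ell}$ the contents of the earlier sets.

\begin{lemma}\label{l:chain}
Let $1\le s_1\le s_2\le\cdots$ and $0<T_1\le T_2\le\cdots$. Put
\[
a_\ell=I(V_\ell;Z^{s_\ell}|V_{<\ell}),\quad
b_\ell=I(V_\ell;X(0,T_\ell]\,|\,Z^{s_\ell},V_{<\ell}).
\]
Then $\sum_\ell a_\ell/s_\ell\le C$ and $\sum_\ell b_\ell/T_\ell\le R$.
\end{lemma}
\begin{proof}
Let $V$ be the contents of a fixed set of files. By exchangeability, $H(Z^s|V)$ is concave in $s$, so $H(Z^s|V)/s$ is nonincreasing. Therefore
\[
\frac{a_\ell}{s_\ell}\le\frac{H(Z^{s_\ell}|V_{<\ell})}{s_\ell}-\frac{H(Z^{s_{\ell+1}}|V_{<\ell+1})}{s_{\ell+1}},
\]
where the last term is omitted for the final set. The sum telescopes to at most $C$.

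Next let $h(T)=H(X(0,T]\,|\,Z^s,V)$. The increment $h(t+v)-h(t)$ is the entropy of $X(t,t+v]$ given $V$, the caches at time $0$ and $X(0,t]$. By (R1), it can only decrease if we condition instead on $V$, the caches at time $-w$ and $X(-w,t]$. By stationarity the new value is $h(t+w+v)-h(t+w)$. Thus $h$ is concave with $h(0)=0$.

It follows that $h(T)/T$ is at most $R$ and is nonincreasing in $T$. It is also nonincreasing in $s$. So the second sum telescopes in the same way.
\end{proof}

\begin{lemma}\label{l:time}
Let $J_1,\dots,J_s$ be distinct users chosen uniformly. Let $\Theta_i$ be the least $v\ge0$ such that $W_i$ is a function of $Z^s$ and $X(0,v]$. For every $T>0$,
\[
\E\min(\Theta_i,T)\le d_i+\tfrac32\,T\,(s\lambda p_iT)^{-1/3}.
\]
\end{lemma}
\begin{proof}
Let $u=T(s\lambda p_iT)^{-1/3}$. The number $n$ of requests for file $i$ by these users during $(0,u]$ is Poisson with mean $\mu=(s\lambda p_iT)^{2/3}$. By (R1) and (R2), each such request, of delay $\delta$, gives $\Theta_i\le u+\delta$. Summing over the requests and taking expectations gives $\E[n\min(\Theta_i,T)]\le\mu(u+d_i)$. Since $\E(\mu-n)^+\le\sqrt\mu/2$,
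\[
\mu\,\E\min(\Theta_i,T)\le\mu(u+d_i)+T\sqrt\mu/2 .
\]
Divide by $\mu$ and use $T/\sqrt\mu=u$.
\end{proof}

\subsection{High Request Rates}
Write $S_n=\sum_{i>n}\sqrt{p_i}$.

\begin{theorem}\label{t:sqrt}
Let $C$ be an integer with $0\le C<M$. For every integer $1\le s\le L$ with $sC<M$, and $S=S_{sC}$,
\begin{equation}\label{e:sqrtlow}
D^*\ge\frac{S^2}{2R}\Big[1-3\Big(\frac{R}{s\lambda S^4}\Big)^{1/3}\sum_ip_i^{1/3}\Big].
\end{equation}
In particular, $\liminf_{\lambda\to\infty}D^*\ge S_C^2/(2R)$. Conversely, for every $\lambda$, an uncoded scheme in which all users store files $1,\dots,C$ gives
\begin{equation}\label{e:sqrtup}
D^*\le\frac{S_C^2}{2R}(1+\sqrt\eta)^4,\qquad\eta=\frac{\sqrt{p_{C+1}}}{S_C}.
\end{equation}
\end{theorem}
\begin{proof}
Put $T_i=S/(R\sqrt{p_i})$, which is nondecreasing in $i$. With $s$ distinct uniform users, let
\[
a_i=I(W_i;Z^s|W_{<i}),\quad b_i(v)=I(W_i;X(0,v]\,|\,Z^s,W_{<i}).
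\]
Apply Lemma \ref{l:chain} to single files with windows $\theta T_i$, where $0<\theta\le1$. It gives $\sum_ia_i\le sC$ and $\sum_ib_i(\theta T_i)/T_i\le\theta R$. Integration over $\theta$ yields
\begin{equation}\label{e:int}
\sum_i\frac1{T_i^2}\int_0^{T_i}b_i(v)\,dv\le\frac R2 .
\end{equation}
We have $a_i+b_i(v)\ge\Prob[\Theta_i\le v]$. So Lemma \ref{l:time} bounds the $i$th integral below by $T_i(1-a_i-\epsilon_i)-d_i$, where $\epsilon_i=\frac32(s\lambda p_iT_i)^{-1/3}$.

Since $0\le a_i\le1$ and $\sum_ia_i\le sC$, we have $\sum_i\sqrt{p_i}(1-a_i)\ge S$. Hence \eqref{e:int} implies
\[
\frac RS\Big(S-\sum_i\sqrt{p_i}\,\epsilon_i\Big)-\frac{R^2}{S^2}\sum_ip_id_i\le\frac R2,
\]
which rearranges to \eqref{e:sqrtlow}.

For \eqref{e:sqrtup}, let $\epsilon=\sqrt\eta$ and $q_k=\sqrt{p_{C+1}}(1+\epsilon)^{-k}$ for $k\ge0$. Group the uncached files by $q_{k+1}<\sqrt{p_i}\le q_k$. Suppose that a group of $n_k$ files and probability $\pi_k$ is sent round robin on a subchannel of rate $r_k$. A request waits for the next start of its file and then receives it, so its mean delay is at most $(n_k+2)/(2r_k)$.

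Rates proportional to $\sqrt{\pi_k(n_k+2)}$ give an overall mean delay of at most $(\sum_k\sqrt{\pi_k(n_k+2)})^2/(2R)$. Finally,
\begin{align*}
\sum_k\sqrt{\pi_k(n_k+2)}&\le\sum_kq_k(n_k+1)\\
&\le(1+\epsilon)\Big(S_C+\frac{\sqrt{p_{C+1}}}{\epsilon}\Big)=(1+\epsilon)^2S_C.\qedhere
\end{align*}
\end{proof}

\subsection{Frequently Requested Classes}
We now start the proof of Theorem \ref{t:main}. Fix a scheme with mean delay at most $D$ and with $F\ge1/(RD)$. Define
\begin{gather*}
x=\min(f_1,f_2,f_3,f_5),\qquad y=\min(f_1,f_2,f_4,f_5),\\
z=\min(f_1,f_6),
\end{gather*}
with a subscript $\ell$ for the values at $(N_\ell,P_\ell)$. From \eqref{e:psi},
\begin{equation}\label{e:split}
\psi\le\max(x,y)+z .
\end{equation}

\begin{prop}\label{p:dense}
$\sum_\ell z_\ell\le6$ and $\sum_\ell x_\ell\le113$.
\end{prop}
\begin{proof}
Let $a_i=I(W_i;Z_J(0))$ for a uniform user $J$. The files are independent, so $\sum_ia_i\le C$. A request with delay $\delta$ receives at most $R\delta+1/F$ files' worth of bits, and Poisson arrivals see the stationary cache. Thus $1-a_i\le Rd_i+1/F$, and
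\[
\sum_i\min\Big(\frac1C,\frac{p_i}{RD}\Big)\le\sum_i\frac{a_i}C+\sum_i\frac{(1-a_i)p_i}{RD}\le3 .
\]
The first claim follows because $\bar p_\ell\le2p_i$ within class $\ell$.

For the second, order the classes by increasing $N_\ell/x_\ell$. Apply Lemma \ref{l:chain} with a uniform permutation of the users and
\[
s_\ell=\min\Big(L,\Big\lceil\frac{N_\ell}{Cx_\ell}\Big\rceil\Big),\qquad T_\ell=\frac{54N_\ell}{x_\ell R}.
\]
For a file $i$ in class $\ell$,
\[
s_\ell\lambda p_iT_\ell\ge27\min(f_5/x_\ell,\ f_3^2/x_\ell^2)\ge27 .
\]
Lemma \ref{l:time} then gives $\Prob[\Theta_i>T_\ell]\le d_i/T_\ell+1/2$. Summing over the class,
\[
N_\ell/2\le a_\ell+b_\ell+\sum_{i\in\text{class }\ell}d_i/T_\ell .
\]
Multiply by $x_\ell/N_\ell$. This factor equals $54/(RT_\ell)$, and it is at most $2/(Cs_\ell)$ because $x_\ell\le f_1$. Also $x_\ell/(N_\ell T_\ell)\le p_i/(27D)$ because $x_\ell\le f_2$. Summing over $\ell$ gives $\frac12\sum_\ell x_\ell\le2+54+\frac1{27}$.
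\end{proof}

\subsection{Rarely Requested Classes}
It remains to bound the $y_\ell$. A user chosen in advance may make no request in the relevant window, so we choose users who do.

Let $\A$ be a set of files of total probability $P$, and let $N\ge1$ be a real number with $p_i\le2P/N$ for all $i\in\A$. Let $d$ be the mean delay of a request for a file in $\A$, so that $Pd\le D$. Take a length $T$ and an integer $k$ with $k\le\Lambda PT/2<2k$.

The \emph{sample} of the window $(0,T]$ is formed as follows. Cut $(0,T/2]$ into $k$ equal slots. From each slot take the user who makes the first request for $\A$, or an independent uniform user if there is no such request. List the slots in uniformly random order, and call the resulting users $U_1,\dots,U_k$.

By the marking property of Poisson processes, these users are i.i.d.\ uniform and independent of the request times and requested files. Repetitions are allowed. Write $Y^u=(Z_{U_1}(0),\dots,Z_{U_u}(0))$.

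\begin{lemma}\label{l:sample}
Let $G$ be a function of the files. Suppose that $G$ and the caches at time $0$ are jointly chosen independently of the sampling and of the requests for $\A$ in $(0,T]$. For every integer $1\le s\le\min(k,N)$,
\begin{multline*}
I(W_\A;X(0,T]\,|\,G,Y^s)\\
\ge s\Big(\frac13-\frac{2I(W_\A;G,Y^s)}{3N}-\frac{4d}T\Big).
\end{multline*}
\end{lemma}
\begin{proof}
Let $Q$ be the set of files asked for by the sampled requests in the first $s$ listed slots. It is independent of the choice of the function $(G,Y^s)$. The mean number of requests for $\A$ in a slot lies in $[1,2)$, and $sp_i/P\le2$. Hence
\[
\Prob[i\in Q]\ge1-e^{-0.63\,sp_i/P}\ge sp_i/(3P).
\]
Let $I_i$ be the mutual information between $W_i$ and $(G,Y^s)$ given the earlier files of $\A$. By the chain rule, and since conditioning reduces entropy,
\[
H(W_Q|G,Y^s)\ge\sum_{i\in\A}\frac{sp_i}{3P}(1-I_i)\ge\frac s3-\frac{2s}{3N}I(W_\A;G,Y^s).
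\]
By Markov's inequality, the expected number of requests for $\A$ in these slots with delay above $T/2$ is at most $4sd/T$. The file of every other sampled request is a function of $Y^s$ and $X(0,T]$. Subtracting one file for each late request proves the claim.
\end{proof}

\begin{lemma}\label{l:single}
For every $\A$, $N$ and $P$ as above, $y(N,P)<32$.
\end{lemma}
\begin{proof}
Suppose that $y\ge32$. Take $s=\lfloor\min(N,N/(8C))\rfloor\ge1$, $T=s/(8R)$ and $k=\lfloor sf_5/16\rfloor\ge s$, and let $G$ be constant. Then $I(W_\A;Y^s)\le sC\le N/8$. Also
\[
sP/(RD)\ge\min(f_2^2/2,\ f_4^3/16)\ge512,
\]
so $4d/T\le1/16$. Lemma \ref{l:sample} gives $s/8=RT\ge3s/16$, a contradiction.
\end{proof}

Call a class \emph{outer} if $y_\ell$ equals $f_1$ or $f_5$, and \emph{inner} otherwise.

\begin{lemma}\label{l:outer}
The sum of $y_\ell$ over the outer classes is at most $194$.
\end{lemma}
\begin{proof}
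If $\Lambda D<1$, then $y\le z$ and Proposition \ref{p:dense} applies. Assume $\Lambda D\ge1$. The classes are dyadic, so for every $q>0$,
\begin{equation}\label{e:geo}
\sum_{\bar p_\ell\le q}\bar p_\ell/q\le3,\qquad\sum_{\bar p_\ell>q}q/\bar p_\ell\le3 .
\end{equation}

If $y_\ell=f_1$, then $y_\ell\le f_4$ gives $y_\ell\le C\bar p_\ell/(RD)$. By \eqref{e:geo}, such classes with $\bar p_\ell\le RD/C$ contribute at most $3$. The remaining ones have $y_\ell=z_\ell$ and contribute at most $6$.

If $y_\ell=f_5$, then $y_\ell\le f_2$ and $y_\ell\le f_4$ give
\[
\bar p_\ell\le\frac R{\Lambda^2D},\qquad y_\ell\le\frac R{C\Lambda^2D\bar p_\ell}.
\]
Put $q=R/(\Lambda^2D\max(1,C))$. Such classes with $\bar p_\ell>q$ exist only if $C>1$, and they contribute at most $3$ by \eqref{e:geo}.

Let $\A$ be the union of the other classes with $y_\ell=f_5$, and let $P$ be its probability. Their contribution is $w=\Lambda P/R$. Put $N=P/q=w\Lambda D\max(1,C)$, so that $p_i\le2P/N$ on $\A$. If $w\ge1$, then $N\ge1$, and at $(N,P)$ we have $f_1,f_2,f_5\ge w$ and $f_4\ge w^{2/3}$. Lemma \ref{l:single} gives $w<32^{3/2}<182$. The total is at most $3+6+3+182$.
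\end{proof}

For an inner class, $y_\ell=\min(f_2,f_4)$. Together with $y_\ell\le f_1,f_5$, this gives
\begin{equation}\label{e:hat}
\hat s_\ell:=\frac{y_\ell^2RD}{P_\ell}=\min\Big(N_\ell,\frac{N_\ell}{Cy_\ell}\Big),\qquad1\le\hat s_\ell\le y_\ell\Lambda D .
\end{equation}
The \emph{scale} of the class is $\kappa_\ell=\lfloor\log_2\hat s_\ell\rfloor$. At each scale that occurs, choose one inner class with the largest $y_\ell$ and call it the \emph{leader}.

By \eqref{e:hat},
\[
\bar p_\ell=\frac{RD\,y_\ell^2}{\hat s_\ell^2\max(1,Cy_\ell)}.
\]
If the scale is fixed and $y_\ell$ lies in a range $(t/2,t]$, then $\bar p_\ell$ varies by a factor less than $16$. This allows at most five classes. Summing over such ranges, at each scale
\begin{equation}\label{e:leader}
\sum_{\text{inner classes of the scale}}y_\ell\le10\,y_{\text{leader}} .
\end{equation}

\section{Lower Bounds: Static Linear Placement}\label{s:lin}
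\subsection{Adding the Bandwidths of Different Scales}
Lemma \ref{l:sample} bounds the bandwidth of one class, conditionally on the caches of its sample. To add these bounds, we would like to keep that conditioning when we pass to a class with a longer window. But the long window contains many short ones, and their samples together may store the next class completely.

We therefore keep only the intersection of the contents of two sampled groups of users. It accounts for a fixed fraction of the bandwidth and reveals little about later classes.

\begin{prop}\label{p:lin}
If the placement is static and linear, the sum of $y_\ell$ over the leaders is at most $34632$.
\end{prop}
\begin{proof}
Number the leaders by increasing scale. In this proof $V_\ell$ and $V_{<\ell}$ refer to this list, and $d^{(\ell)}$ is the mean delay of a request for leader $\ell$. Put $s_\ell=2^{\kappa_\ell}$. Let $T_\ell$ and $k_\ell$ be the integer powers of two with
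\[
\frac{4s_\ell}{y_\ell R}\le T_\ell<\frac{8s_\ell}{y_\ell R},\qquad k_\ell\le\frac{\Lambda P_\ell T_\ell}2<2k_\ell .
\]
From \eqref{e:hat} and $\hat s_\ell/2<s_\ell\le\hat s_\ell$ we obtain
\begin{equation}\label{e:par}
\begin{gathered}
s_\ell\le y_\ell\Lambda D<2k_\ell,\qquad s_\ell\le\min(k_\ell,N_\ell),\\
s_\ell Cy_\ell\le N_\ell,\qquad P_\ell T_\ell\ge2y_\ell D .
\end{gathered}
\end{equation}

\emph{Step 1: discarding leaders.} Let the users $J_1,J_2,\dots$ in $Z^\sigma$ be i.i.d.\ uniform and independent of all samples. Define
\begin{gather*}
m_\ell(\sigma)=H(Z_{J_{\sigma+1}}|Z^\sigma,V_{<\ell}),\qquad\Delta_\ell=m_\ell(s_\ell)-m_\ell(2s_\ell),\\
c_\ell=I(V_\ell;Z^{3s_\ell}|V_{<\ell})/(3s_\ell).
\end{gather*}
Lemma \ref{l:chain} gives $\sum_\ell c_\ell\le C$. The quantity $m_\ell(\sigma)$ lies in $[0,C]$ and is nonincreasing in both $\ell$ and $\sigma$. Since $s_{\ell+1}\ge2s_\ell$, it follows that $\sum_\ell\Delta_\ell\le C$.

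Call a leader \emph{good} if
\begin{equation}\label{e:good}
c_\ell+\Delta_\ell\le Cy_\ell/24\quad\text{and}\quad P_\ell d^{(\ell)}\le Dy_\ell/24 .
\end{equation}
The other leaders have total $y_\ell$ at most $48+24=72$.

Call a good leader $\ell$ a \emph{peak} if $y_\ell\ge y_{\ell'}2^{-|\kappa_\ell-\kappa_{\ell'}|/8}$ for all good $\ell'$. For any good $\ell$, a good $\ell'$ that maximizes the right side is a peak, by the triangle inequality. That maximum is at least $y_\ell$. As $\sum_{n\in\mathbb Z}2^{-|n|/8}<24$,
\begin{equation}\label{e:peaks}
\sum_{\text{leaders}}y_\ell\le72+24\sum_{\text{peaks}}y_\ell .
\end{equation}
Two peaks $\ell<\ell'$, with $r=s_{\ell'}/s_\ell$, satisfy
\begin{equation}\label{e:slow}
r^{-1/8}\le\frac{y_{\ell'}}{y_\ell}\le r^{1/8},\qquad\frac{r^{7/8}}2\le\frac{T_{\ell'}}{T_\ell}\le2r^{9/8}.
\end{equation}

\emph{Step 2: the construction.} We identify a linear function of the files with the subspace spanned by its coordinates. We visit some of the peaks in increasing order, starting with the first. At a visited peak $\ell$ we attach a subspace $\Omega_\ell$ to each window $(nT_\ell,(n+1)T_\ell]$. We describe this for the window $(0,T_\ell]$, writing $X=X(0,T_\ell]$. The other windows are treated by time shift, with independent sampling.

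At the first peak let $G_\ell=\{0\}$. Otherwise let $G_\ell$ be the sum of the subspaces of the previously visited peak over all its windows inside $(0,T_\ell]$. Form the sample of the window for class $\ell$, and put
\[
e(u)=I(X;V_\ell,Y^u\,|\,G_\ell).
\]
Let $u_\ell$ be the least $u\in\{s_\ell,2s_\ell,4s_\ell,\dots,k_\ell\}$ such that $u=k_\ell$ or $e(2u)\le\frac32e(u)$. Put $v_\ell=u_\ell/s_\ell$. These numbers are deterministic, and
\begin{equation}\label{e:growth}
e(u_\ell)\ge(3/2)^{\log_2v_\ell}e(s_\ell)\ge\sqrt{v_\ell}\,e(s_\ell).
\end{equation}

The next visited peak is the first $\ell'$ with $s_{\ell'}\ge8v_\ell^3s_\ell$, if there is one. By \eqref{e:slow}, $T_\ell$ divides $T_{\ell'}$.

If $u_\ell=k_\ell$, there is no next visit. Indeed, for any later peak, \eqref{e:par} and \eqref{e:slow} give $rs_\ell\le r^{1/8}y_\ell\Lambda D<2r^{1/8}k_\ell$. Hence $r<(2v_\ell)^{8/7}\le8v_\ell^3$.

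If $u_\ell<k_\ell$, define
\[
A=G_\ell+V_\ell+\sum_{n=1}^{u_\ell}Z_{U_n},\quad A'=G_\ell+V_\ell+\sum_{n=u_\ell+1}^{2u_\ell}Z_{U_n},
\]
and let $\Omega_\ell=A\cap A'$.

\emph{Step 3: the bandwidths add.} The pair $(X,\Omega_\ell)$ is a function of $(X,A)$ and also of $(X,A')$. Hence
\[
H(X,A)+H(X,A')\ge H(X,A+A')+H(X,\Omega_\ell).
\]
With $X$ omitted there is equality, by the dimension formula. Subtracting,
\[
H(X|\Omega_\ell)\le H(X|A)+H(X|A')-H(X|A+A').
\]
The sample is in random order, so $H(X|A')=H(X|A)$. Therefore
\begin{align*}
H(X|\Omega_\ell)&\le H(X|G_\ell)-2e(u_\ell)+e(2u_\ell)\\
&\le H(X|G_\ell)-e(u_\ell)/2 .
\end{align*}
By subadditivity and stationarity, $H(X|G_\ell)/T_\ell$ is at most the value of $H(X|\Omega)/T$ at the previous visit. At the first visit it is at most $R$. At the last visit we use only $e(u_\ell)\le H(X|G_\ell)$. Telescoping gives
\begin{equation}\label{e:tele}
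\sum_{\text{visited}}\frac{e(u_\ell)}{2T_\ell}\le R .
\end{equation}

\emph{Step 4: the subspaces are small.} Fix a visited peak $\ell$ other than the first. Let $\sigma$ be independent and uniform on $\{s_\ell,\dots,3s_\ell/2-1\}$, and put $B=(Z^\sigma,V_{<\ell})$. We claim that
\begin{equation}\label{e:small}
H(G_\ell|B)\le2s_\ell\Delta_\ell .
\end{equation}
Consider a window of an earlier visited peak $j$. Let $Y$ and $Y'$ be the caches of its two groups of $u=u_j$ sampled users. These users are i.i.d.\ uniform and independent of the placement, so
\begin{align*}
I(Y;Y'|B)&=\E\sum_{n=0}^{u-1}\big[m_\ell(\sigma+n)-m_\ell(\sigma+u+n)\big]\\
&\le u\,\E\big[m_\ell(\sigma)-m_\ell(\sigma+2u)\big]\le\frac{4u^2\Delta_\ell}{s_\ell}.
\end{align*}
For the last step, note that $2u\le s_\ell/4$. So only one-step decrements of $m_\ell$ between $s_\ell$ and $2s_\ell$ occur, each for at most $2u$ of the $s_\ell/2$ values of $\sigma$.

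The subspace $\Omega_j$ is a function of each of $A$ and $A'$, and $V_j$ is part of $B$. Thus
\[
H(\Omega_j|B)\le I(A;A'|B)\le I(Y;Y'|B)+2H(G_j|B).
\]
Now iterate, bounding the entropy of each $G$ by the sum over its shorter windows. The peak $j$ visited $n$ steps before $\ell$ contributes at most
\[
2^{n-1}\frac{T_\ell}{T_j}\cdot\frac{4u_j^2\Delta_\ell}{s_\ell}\le2^{n+2}v_j^2r^{-7/8}s_\ell\Delta_\ell
\]
to $H(G_\ell|B)$, where $r=s_\ell/s_j$ and we used \eqref{e:slow}. Since $r\ge8^nv_j^3$ and $2\cdot8^{-7/8}<1/3$, this is at most $4\cdot3^{-n}s_\ell\Delta_\ell$. Summing over $n\ge1$ proves \eqref{e:small}.

\emph{Step 5: every visit uses bandwidth.} The pair $(Y^{s_\ell},Z^\sigma)$ consists of the caches of at most $3s_\ell$ i.i.d.\ users. By \eqref{e:small}, \eqref{e:good} and \eqref{e:par},
\begin{align*}
I(V_\ell;G_\ell,Y^{s_\ell})&\le I(V_\ell;Y^{s_\ell},Z^\sigma|V_{<\ell})+H(G_\ell|B)\\
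&\le3s_\ell(c_\ell+\Delta_\ell)\le N_\ell/8 .
\end{align*}
At the first peak the same bound holds with $Z^\sigma$ and $G_\ell$ omitted. Also $4d^{(\ell)}/T_\ell\le1/12$, by \eqref{e:par} and \eqref{e:good}.

The subspace $G_\ell$ depends only on the placement and on samples for other classes. So Lemma \ref{l:sample} applies, and
\[
e(s_\ell)\ge I(V_\ell;X|G_\ell,Y^{s_\ell})\ge s_\ell/6 .
\]
With \eqref{e:growth}, \eqref{e:tele} and $T_\ell<8s_\ell/(y_\ell R)$, this gives
\[
\sum_{\text{visited}}y_\ell\sqrt{v_\ell}\le96 .
\]
By \eqref{e:slow}, a visited peak $\ell$ and the peaks skipped immediately after it have total weight at most
\[
y_\ell\sum_{n\ge0:\ 2^n<8v_\ell^3}2^{n/8}\le15\,y_\ell\sqrt{v_\ell}.
\]
Hence the peaks have total weight at most $1440$, and \eqref{e:peaks} finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}}\label{s:fin}
If $\lambda D\ge C$, then $f_2\le f_3$ and so $y\le x$. Part (b) follows from \eqref{e:split} and Proposition \ref{p:dense}. In general, these and Lemma \ref{l:outer} give
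\begin{equation}\label{e:final}
\Psi\le313+\sum_{\ell\ \text{inner},\ y_\ell>x_\ell}y_\ell .
\end{equation}
Part (a) now follows from \eqref{e:leader} and Proposition \ref{p:lin}.

For (d), if $y_\ell>x_\ell$, then
\[
y_\ell^2>f_3^2=\frac{f_5N_\ell}{LC}\ge\frac{y_\ell N_\ell}{LC}.
\]
So $\hat s_\ell<L$ by \eqref{e:hat}, and at most $\log_2(2L)$ scales occur in \eqref{e:final}. Each contributes at most $320$, by \eqref{e:leader} and Lemma \ref{l:single}.

For (c), there is only one class if $\alpha=0$, and Lemma \ref{l:single} suffices. If $\alpha>0$, every class except possibly the last has $N_\ell\asymp(p_12^\ell)^{1/\alpha}$, with constants that depend only on $\alpha$. Hence
\begin{equation}\label{e:zipf}
N_\ell P_\ell\asymp p_1^{2/\alpha}\,2^{(2/\alpha-1)\ell}.
\end{equation}
On inner classes $y_\ell=\min(f_2,f_4)$, so multiplying $N_\ell P_\ell$ by $t\ge1$ multiplies $y_\ell$ by at least $t^{1/3}$. For $\alpha\ne2$, each dyadic range therefore contains $O_\alpha(1)$ of these $y_\ell$. All of them are below $32$, so their sum is $O_\alpha(1)$. \hfill$\square$

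\section{Comparison of Coded and Uncoded Multicasting}\label{s:comp}
By Little's law, $\lambda$ times the mean delay is the mean number of pending requests of a user. Once this number reaches the cache size, coding gains at most a constant factor.

\begin{cor}\label{c:cross}
Suppose that $(C,R,D)$ is achievable and $\lambda D\ge C>0$. Then $(240C,240R,240D)$ is achieved by a scheme in which all users store the same whole files and nothing is coded.
\end{cor}
\begin{proof}
By Theorem \ref{t:main}(b) and \eqref{e:scale}, the enlarged triple has $\Psi<1/2$. It also has $f_2\le f_3$, so the scheme of Proposition \ref{p:ach} never selects coded multicast.
\end{proof}

For uniform popularity and $1\le C\ll M$, Proposition \ref{p:ach} and Theorem \ref{t:main}(c) show that the optimal delay over all schemes has three levels:
\[
D^*\asymp\begin{cases}
1/R,&\lambda\ll R/L,\\
M/(CR),&R/L\ll\lambda\ll CR/M,\\
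M/R,&\lambda\gg\max(R/L,\ CR/M).
\end{cases}
\]
They are attained by FIFO, coded multicast and cyclic multicast, respectively. For Zipf profiles we can also identify the limiting value at the last level.

\begin{cor}\label{c:zipf}
Fix a Zipf exponent $0\le\alpha<2$. Let $M\to\infty$ with integer $C\to\infty$ and $C=o(M)$, while $L$, $\lambda$ and $R$ vary arbitrarily. Put
\[
D_0=\frac{S_0^2}{2R},\qquad\beta=\frac{\lambda D_0}{\max(C,\ M/L)}.
\]
If $\beta\to\infty$, then $D^*/D_0\to1$. If $\beta\to0$, then $D^*/D_0\to0$.
\end{cor}
\begin{proof}
We have $S_0\asymp M\sqrt{p_M}$ and $S_0-S_n=O((n/M)^{1-\alpha/2}S_0)$.

Let $\beta\to\infty$ and take $s=\min(L,\lceil M/(C\sqrt\beta)\rceil)$. Then $sC=o(M)$ and $s\lambda D_0/M\to\infty$. H\"older's inequality gives $\sum_ip_i^{1/3}\le M^{1/3}S_0^{2/3}$. So the error term in \eqref{e:sqrtlow} is $O((M/(s\lambda D_0))^{1/3})$, which tends to zero. Since $\eta\to0$, the bound \eqref{e:sqrtup} matches.

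Let $\beta\to0$ and take $D=\epsilon D_0$ for a fixed $\epsilon>0$. By Proposition \ref{p:ach}, it suffices to show that eventually $\Psi<1/2$. Passing to subsequences, we may assume that $\lambda D_0/C\to0$ or $\Lambda D_0/M\to0$. Note that $\sqrt{N_\ell P_\ell}\le\sum_{i\in\text{class }\ell}\sqrt{2p_i}$.

In the first case, $\sum_\ell f_3\le2\sqrt{\lambda D_0/C}\to0$. Also $\sum_\ell f_4=O((\epsilon C)^{-1/3})\to0$, by \eqref{e:zipf} if $\alpha>0$ and directly if $\alpha=0$.

In the second case, use $f_2$ for the classes contained in the first $\delta M$ files. They contribute $O(\delta^{1-\alpha/2}/\sqrt\epsilon)$, which is below $1/4$ for a small fixed $\delta$. The other classes have total probability $O_\delta(Mp_M)=O_\delta(RD_0/M)$. Their sum of $f_5+f_6$ is $O_\delta((\Lambda D_0+1/\epsilon)/M)\to0$.
\end{proof}

Below the threshold, the gain over identical caches can be unbounded. If all users hold the same content, the proof of Theorem \ref{t:sqrt} has $\sum_ia_i\le C$ for every $s$. Such schemes therefore obey \eqref{e:sqrtlow} with $s=L$ and $S=S_C$. In the setting of Corollary \ref{c:zipf} with $M/L\ll\lambda D_0\ll C$, their delay is at least $(1-o(1))D_0$, whereas coded multicast achieves $o(D_0)$.

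Theorem \ref{t:sqrt} is informative at small sizes too. Take $M=100$, $C=40$, $R=1$ and Zipf exponent $1$, as in Fig.~7 of \cite{PRSR}. As $\lambda\to\infty$, no scheme has mean delay below $5.16$ s. Storing the $40$ most popular files and sending the other $60$ round robin gives less than $5.44$ s at every request rate. The delays of PCS-M, MPCS-M and UPO-M reported in \cite{PRSR} for these parameters reach $15$ s.

\section{Conclusion}\label{s:end}
For static linear placement, we have determined the tradeoff between cache size, link rate and mean delay up to constant factors, for every popularity profile and request rate. For unrestricted schemes, coding gains at most a constant factor once the backlog per user reaches the cache size, and the square-root bound holds with its exact constant as the request rate grows. This shows that the loss of the coding advantage observed in \cite{PRSR} is not particular to the codes simulated there.

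For nonlinear or time-varying caches with $\lambda D<C$ and a general profile, our bounds differ by a factor $O(\log L)$, and we do not know whether it can be removed. Fading and users with different profiles are not covered.

\begin{thebibliography}{99}
\bibitem{AW} M. H. Ammar and J. W. Wong, ``The design of teletext broadcast cycles,'' \emph{Performance Evaluation}, vol. 5, 1985.
\bibitem{ST} C.-J. Su and L. Tassiulas, ``Joint broadcast scheduling and user's cache management for efficient information delivery,'' \emph{Wireless Networks}, vol. 6, 2000.
\bibitem{MN} M. A. Maddah-Ali and U. Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{NM} U. Niesen and M. A. Maddah-Ali, ``Coded caching with nonuniform demands,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.
\bibitem{ZLW} J. Zhang, X. Lin, and X. Wang, ``Coded caching under arbitrary popularity distributions,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
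\bibitem{HKD} J. Hachem, N. Karamchandani, and S. Diggavi, ``Coded caching for multi-level popularity and access,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.
\bibitem{JTLC} M. Ji, A. Tulino, J. Llorca, and G. Caire, ``Caching-aided coded multicasting with multiple random requests,'' arXiv:1511.07542, 2015.
\bibitem{WLG} C.-Y. Wang, S. H. Lim, and M. Gastpar, ``A new converse bound for coded caching,'' arXiv:1601.05690, 2016.
\bibitem{NMdelay} U. Niesen and M. A. Maddah-Ali, ``Coded caching for delay-sensitive content,'' arXiv:1407.4489, 2014.
\bibitem{JHBZ} Y. Jiang, W. Huang, M. Bennis, and F.-C. Zheng, ``Decentralized asynchronous coded caching design and performance analysis in fog radio access networks,'' arXiv:1901.04476, 2019.
\bibitem{GR} H. Ghasemi and A. Ramamoorthy, ``Asynchronous coded caching with uncoded prefetching,'' arXiv:1907.06801, 2019.
\bibitem{RK} F. Rezaei and B. H. Khalaj, ``Stability, rate, and delay analysis of single bottleneck caching networks,'' \emph{IEEE Trans. Commun.}, vol. 64, 2016.
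\bibitem{PRSR} M. Panju, R. Raghu, V. Sharma, and R. Ramachandran, ``Queuing theoretic models for multicast and coded-caching in downlink wireless systems,'' arXiv:1804.10590, 2018.
\bibitem{PET} A. Albanese, J. Bl\"omer, J. Edmonds, M. Luby, and M. Sudan, ``Priority encoding transmission,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, 1996.
\bibitem{JML} J. Jiang, N. Marukala, and T. Liu, ``Symmetrical multilevel diversity coding and subset entropy inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{ES} L. Engebretsen and M. Sudan, ``Harmonic broadcasting is bandwidth-optimal assuming constant bit rate,'' \emph{Networks}, vol. 47, 2006.
\bibitem{HRSV} D. Hammer, A. Romashchenko, A. Shen, and N. Vereshchagin, ``Inequalities for Shannon entropy and Kolmogorov complexity,'' \emph{J. Comput. Syst. Sci.}, vol. 60, 2000.
\bibitem{BG} D. Bertsekas and R. Gallager, \emph{Data Networks}, 2nd ed. Prentice Hall, 1992.
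\end{thebibliography}
\end{document}
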